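# Optimal Contrastive Representations with More Classes than Dimensions: A Water-Filling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the optimal risk and geometry in Contrastive Learning (CL) when $C$ classes with unequal probabilities $\lambda_i$ must be represented in dimension $d<C-1$. For $d\ge C-1$ the optimum is known to solve a convex program, and the remaining case was left open. We show that it is governed by water-filling. Define $\nu$ by $\sum_i\min(1,\lambda_i/\nu)=d+1$, and let $W=\sum_i\lambda_i(\nu-\lambda_i)_+$. For a general family of smooth CL losses, if the largest class probability is below a constant, then the risk added by the dimension constraint is within constant factors of $W$. This holds uniformly in $d$, $C$ and the number of negative samples. For InfoNCE, the upper and lower constants differ asymptotically by a factor of at most $e/2$. When few classes have probability comparable to $\nu$, we find the exact constant and the geometry of all near-optimal representations. Classes above $\nu$ keep their full-dimensional angles, and for InfoNCE the others form an asymptotically tight frame in the remaining dimensions. For Zipf classes we obtain scaling laws with a transition at exponent one. We end with several open problems.

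## 1 Introduction

CL learns a map from data to unit vectors by rewarding the alignment of an anchor with a positive sample and penalizing its alignment with $k$ negative samples. When the data fall into $C$ classes and the encoder is unconstrained, the central question is how the $C$ class vectors are arranged at the optimum.

The answer is understood when the dimension is large enough to hold a simplex with $C$ vertices. In language modeling and retrieval, however, classes far outnumber dimensions and their frequencies are long-tailed. Contrastive losses in retrieval have been observed to follow power laws in the dimension (Killingback et al., 2026). The aim of this paper is to determine what a shortage of dimensions costs and how an optimal representation divides them among the classes.

### 1.1 Scope of earlier results and contributions

**Representation dimension:** For balanced classes and $d\ge C-1$, the optimal class means form a regular simplex (Graf et al., 2021; R. Jiang et al., 2024). For imbalanced classes, their Gram matrix solves a convex program (Awasthi et al., 2022; Behnia and Thrampoulidis, 2024). Nguyen et al. (2026), our starting point, prove for a general loss family that this program has a unique solution, of rank at most $C-1$. They list the case $d<C-1$ as their first open problem.

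**Class proportions:** The closest results for $d<C-1$ concern *balanced* classes and the cross-entropy loss. They treat $C\to\infty$ at fixed $d$ (Lu and Steinerberger, 2022), the zero-temperature limit (J. Jiang et al., 2024), and the range $C\le2d$ (Alcala et al., 2026).

**Frames and superposition:** The quantity $W$ is classical. It is the minimum of $\sum_{i\ne j}\lambda_i\lambda_j\langle\xi_i,\xi_j\rangle^2$ over unit vectors in $\mathbb R^{d+1}$ (Welch, 1974; Viswanath and Anantharam, 1999; Casazza et al., 2006). Scherlis et al. (2022) found a similar allocation in a quadratic toy model. Elhage et al. (2022) observed antipodal pairs in toy autoencoders, for which Liu et al. (2025) and Guo et al. (2026) derive $1/d$ laws by approximate arguments. These results do not determine the CL optimum. The added risk can be far smaller than the error of a quadratic approximation to the loss, and we show that this approximation can predict the wrong leading constant.

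Our contributions are as follows.

1. We bound the added risk above and below by multiples of $W$ for **all $d$, $C$, $k$ and class probabilities** (Theorem 1). The bounds match up to constants when the largest class probability is small (Lemma 1).
2. We give explicit asymptotic constants, and the **exact constant for every regular loss** when few classes lie near the level $\nu$ (Theorem 2 and Corollary 1).
3. We describe the **geometry of near-optimal representations** (Theorems 3 and 4), and show that exact optimization is NP-hard (Corollary 2).
4. We derive **scaling laws for Zipf classes** (Corollary 3).

Section 2 sets up the problem. Sections 3 and 4 treat the risk, Section 5 the geometry, and Section 6 Zipf classes. Section 7 lists open problems, and Appendix A contains the proofs.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_C)$, and $\|F\|_\lambda^2:=\sum_{i,j}\lambda_i\lambda_jF_{ij}^2$. The orthogonal projection onto a subspace $V$ is $P_V$. Unless stated otherwise, $K$ and the constants in $O(\cdot)$ depend only on the parameter $b$ of Definition 1, and may change from line to line.

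## 2 Problem setup and the water level

We work with the class-mean problem of Nguyen et al. (2026).

**A1: Class labels.** The class probabilities are $\lambda_1\ge\dots\ge\lambda_C>0$. The anchor label $y$ and the negative labels $y_1,\dots,y_k$ are iid with law $\lambda$. This is Unsupervised CL (UCL). Supervised CL (SCL), in which each $y_t$ is conditioned to differ from $y$, is treated in Appendix A.11.

**A2: Unconstrained unit-norm class means.** Class $i$ is represented by a free unit vector $\mu_i\in\mathbb R^d$. With $M:=[\mu_1\cdots\mu_C]$ and $A:=M^\top M$, the risk for a loss $\psi$ is
$$S(A):=\mathbb E\,\varphi(A_{yy_1},\dots,A_{yy_k}),\qquad \varphi(x):=\psi(x-\mathbf 1).$$
The negatives are exchangeable, so we may take $\varphi$ to be symmetric. The InfoNCE loss is $\psi(t)=\log(1+\frac1k\sum_le^{t_l})$.

For InfoNCE in the UCL setting, with disjoint classes and conditionally iid positives, A2 loses nothing. Every encoder into the unit sphere of $\mathbb R^d$ can be replaced by a class-constant encoder into the same sphere without increasing the risk (Awasthi et al., 2022, Theorem 3.5).

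**A3: Regular loss.** The loss satisfies the following quantitative form of monotonicity, convexity and smoothness.

**Definition 1 (Regular loss).** A loss is *$b$-regular*, for $b\ge1$, if $\varphi$ is $C^3$ on $[-2,2]^k$ and satisfies there:

- $k\,\partial_1\varphi\ge1/b$ and $k\nabla^2\varphi\succeq I/b$;
- each partial derivative of order 1, 2 or 3 that involves exactly $s$ distinct variables is at most $b/k^s$ in absolute value.

Every $C^3$ loss with positive gradient and positive definite Hessian is $b$-regular for some $b$. At any fixed temperature, InfoNCE is $b$-regular with $b$ *independent of $k$*. Indeed, up to powers of the temperature, its derivatives are the cumulants of softmax probabilities $p_0\asymp1$ and $p_1,\dots,p_k\asymp1/k$, and $\operatorname{diag}(p)-pp^\top\succeq p_0\operatorname{diag}(p)$ for $p=(p_1,\dots,p_k)$.

The function $S$ is strictly convex on the positive semidefinite (PSD) matrices with unit diagonal. Let $A^*=M^{*\top}M^*$ be its unique minimizer there. For $1\le d<C-1$, the *price of dimension* is
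$$\Delta_d:=\min_{\mu_1,\dots,\mu_C\in\mathbb S^{d-1}}S(M^\top M)-S(A^*).$$
Throughout, $E:=A-A^*$.

**Definition 2 (Water level).** Let $\nu>0$ be the unique solution of $\sum_i\min(1,\lambda_i/\nu)=d+1$. The *head* consists of the $m$ classes with $\lambda_i\ge\nu$, and the *tail* $\mathcal T$ consists of the others. Put $r:=d+1-m\ge1$ and $T:=\sum_{j\in\mathcal T}\lambda_j=r\nu$, and define
$$W:=\sum_{j\in\mathcal T}\lambda_j(\nu-\lambda_j)=\frac{T^2}{r}-\sum_{j\in\mathcal T}\lambda_j^2 .$$

## 3 Two-sided bounds for the price of dimension

Our first result is non-asymptotic. Let
$$\theta:=\min\{x^\top A^*x:\ |x|=1,\ \mathbf 1^\top x=0\},$$
which measures how far the full-dimensional class means are from affine dependence.

**Theorem 1 (Water-filling law).** For every $b$-regular loss, all class probabilities and all $1\le d<C-1$,
$$\frac{\theta^2}{2b}\,W\le\Delta_d\le6b\,W.$$

*Proof.* See Appendix A.1. ∎

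A factor such as $\theta^2$ is unavoidable. Under the minority collapse of Nguyen et al. (2026), $A^*$ has rank one, so $\Delta_d=0$ although $W>0$. The next lemma describes $A^*$ when no class is too large, and shows that $\theta$ is then close to one. It does not restrict the imbalance ratio $\lambda_1/\lambda_C$.

**Lemma 1.** There is $\epsilon_0=\epsilon_0(b)>0$ such that the following holds when $\lambda_1\le\epsilon_0$. There are numbers $a_i,u_i=O(\lambda_1)$ with $|a_i-a_C|+|u_i-u_C|\le K\lambda_i$ such that, with $v_i:=\lambda_i(1+u_i)$ and $\alpha_0:=k\,\partial_1\varphi(0)$:

(i) $A^*_{ij}=a_i+a_j+R_{ij}$ for $i\ne j$, where $|R_{ij}|\le K\lambda_i\lambda_j$;

(ii) $A^*v=0$, and the derivative of $S$ at $A^*$ along any symmetric $F$ with zero diagonal is $\alpha_0v^\top Fv$;

(iii) $\theta\ge1-K\lambda_1\ge\frac12$.

*Proof.* See Appendix A.2. ∎

Hence $W/(8b)\le\Delta_d\le6bW$ whenever $\lambda_1\le\epsilon_0$, from $d=1$ up to $d=C-2$.

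## 4 Sharp constants

To find the constants, we replace the $(k+1)$-point risk by a pair energy. With $e_1$ the first basis vector, define
$$h(t):=k\big[\varphi(te_1)-\varphi(0)-t\,\partial_1\varphi(0)\big],\qquad \mathcal H(F):=\sum_{i,j}\lambda_i\lambda_jh(F_{ij}).$$
Then $h(0)=h'(0)=0$, and on $[-2,2]$ we have $1/b\le h''\le b$ and $|h'''|\le b$.

**Lemma 2.** Let $\lambda_1\le\epsilon_0$, let $M$ have unit columns in any dimension, and put $\eta:=(\lambda_1+\|E\|_\lambda^2)^{1/4}$. Then
$$\big|S(A)-S(A^*)-\alpha_0|Mv|^2-\mathcal H(E)\big|\le K\eta\,\big(|Mv|^2+\|E\|_\lambda^2\big).$$

*Proof.* See Appendix A.3. ∎

The error is relative, so the lemma remains useful however small $\Delta_d$ is. We now consider sequences of instances in which $b$ is fixed, while $d$, $C$, $k$, $\lambda$ and $\psi$ may vary.

**Definition 3.** A sequence is *large* if $\lambda_1\to0$ and $W/\nu^2\to\infty$. A large sequence is *separated* if, for each fixed $L$, only $o(r)$ classes satisfy $\nu/L\le\lambda_i\le L\nu$.

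Since $W\le r\nu^2\le1/r$, a large sequence has $r\to\infty$ and $W\to0$. The counting condition alone implies
$$\sum_{j\in\mathcal T}\lambda_j^2=o(r\nu^2),\qquad W\sim r\nu^2=T^2/r.\tag{1}$$
For example, balanced classes give a large sequence when $d\to\infty$ and $C-d\to\infty$. The sequence is separated when also $C/d\to\infty$.

The loss enters through three constants:
$$\kappa_0:=\frac{h''(0)}2,\qquad \underline\kappa:=\inf_{0<|t|\le1}\frac{h(t)}{t^2},\qquad \kappa_*:=\inf_{n\ge1}\ \inf_\pi\ n\iint h(\langle x,x'\rangle)\,d\pi(x)\,d\pi(x'),$$
where $\pi$ ranges over probability measures on $\mathbb S^{n-1}$.

**Theorem 2 (Asymptotic price of dimension).**

(a) Along every large sequence,
$$\underline\kappa\,W-o(W)\le\Delta_d\le\kappa_0W-\big(\kappa_0-h(-1)\big)_+\sum_{\lambda_j<\nu/2}\lambda_j^2+o(W).$$

(b) Along every separated sequence, $\Delta_d=(\kappa_*+o(1))\,W$.

*Proof.* The upper bounds keep the head of $M^*$ and replace its tail by a suitable frame. The lower bound in (b) shows that the tail is essentially confined to $r$ dimensions. Details are in Appendices A.5–A.7. ∎

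**Corollary 1.** For InfoNCE,
$$\kappa_0=\frac1{2(e+1)}\Big(1-\frac1{k(e+1)}\Big),\qquad \underline\kappa=h(-1)\ge\frac2e\,\kappa_0 .$$
If $k\ge2$, then $\kappa_*=\kappa_0$. If $k=1$, then $\kappa_*=\frac12(h(1)+h(-1))\approx0.0968$, whereas $\kappa_0\approx0.0983$.

*Proof.* See Appendix A.8. ∎

**Remark 1.** For InfoNCE, $\Delta_d/W$ therefore lies asymptotically in $[h(-1),\kappa_0]$ along every large sequence. For $k\ge2$ this interval cannot be shortened. Balanced classes attain the lower end when $C=2d+4$, by (a), and the upper end when $C/d\to\infty$, by (b).

## 5 Geometry of optimal class means

Let $\bar\mu:=T^{-1}\sum_{j\in\mathcal T}\lambda_j\mu_j$. Define the tail covariance and the centered tail inner products by
$$\Gamma:=\sum_{j\in\mathcal T}\lambda_j(\mu_j-\bar\mu)(\mu_j-\bar\mu)^\top,\qquad B_{ij}:=\langle\mu_i-\bar\mu,\mu_j-\bar\mu\rangle\quad(i,j\in\mathcal T).$$
The following statement needs no limit. It says that frequent classes reserve dimensions which the tail largely avoids.

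**Theorem 3 (Reserved dimensions).** Let $\lambda_1\le\epsilon_0$, and let $M$ satisfy $S(A)-S(A^*)\le2\Delta_d$. For $L\ge1$, let $\mathcal I:=\{i:\lambda_i\ge L\nu\}$. Then $\operatorname{span}\{\mu_i:i\in\mathcal I\}$ contains a subspace $V$ with
$$\dim V\ge|\mathcal I|-1-Kr/L^2,\qquad \operatorname{tr}(P_V\Gamma)\le KT/L .$$

*Proof.* See Appendix A.4. ∎

We call a sequence of representations in $\mathbb R^d$ *near-optimal* if $S(A)-S(A^*)=(1+o(1))\Delta_d$.

**Theorem 4 (Near-optimal geometry).** Let $M$ be near-optimal, and let $\Pi$ be the projection onto the orthogonal complement of its head vectors.

(a) Along a separated sequence, for every regular loss,
$$\sum_{i\le m}\sum_j\lambda_i\lambda_j(A_{ij}-A^*_{ij})^2=o(W).$$

(b) Along a separated sequence, for InfoNCE,
$$\|\Gamma-\nu\Pi\|_F=o(\|\nu\Pi\|_F),\qquad \sum_{i,j\in\mathcal T}\lambda_i\lambda_j\,\rho(B_{ij})=o(W),$$
where $\rho(t):=t^4$ if $k\ge2$ and $\rho(t):=t^2|1-t^2|$ if $k=1$.

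(c) Along a large sequence, for InfoNCE, suppose that $\sum_{\lambda_j<\nu/2}\lambda_j^2\ge\delta W$ for a fixed $\delta>0$. Then, for some $\delta'=\delta'(\delta)>0$, eventually
$$\sum_{i,j:\,A_{ij}\le-\delta'}\lambda_i\lambda_j\ge\delta'W.$$

*Proof.* See Appendix A.9. ∎

In the separated case, tail pairs thus pay asymptotically the whole price. For InfoNCE the tail is asymptotically a tight frame orthogonal to the head. If $k\ge2$, the price is spread over small inner products. If $k=1$, it is paid by nearly merged or nearly antipodal classes. Part (c) describes a different phase, in which strongly obtuse pairs must carry a fixed share of the price.

For $k=1$, the merging can be exact at finite size.

**Corollary 2.** For InfoNCE with $k=1$, every representation in $\mathbb R^d$ has $S(A)\ge\log(1+e^{-1})+\kappa_*/d$. Equality holds if, and only if, the classes sit on the vertices of a regular cross-polytope, with mass $1/(2d)$ on each vertex. Deciding whether the minimum equals this value is strongly NP-hard.

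*Proof.* See Appendix A.9. ∎

## 6 Scaling laws for Zipf classes

**Corollary 3.** Let $\lambda_i\propto(i+i_0)^{-s}$ for $1\le i\le C$, with $s,i_0\ge0$ fixed. Let $d\to\infty$ and $C/d\to\infty$. For $b$-regular losses:

- if $s<1$, then $\Delta_d\sim\kappa_*/d$ and $m=o(d)$;
- if $s=1$, then $\displaystyle\Delta_d\sim\frac{\kappa_*}{d}\Big(1-\frac{\log d}{\log C}\Big)^2$ and $m=o(d)$;
- if $s>1$ and $(s-1)/(1+i_0)<\epsilon_0$, then $\Delta_d\asymp d^{\,1-2s}$ and $m\sim(1-1/s)\,d$.

For $s\le1$ the sequence is separated. For $s>1$, if instead $i_0\to\infty$ with $i_0=o(d)$, the sequence is large and satisfies the condition of Theorem 4(c).

*Proof.* See Appendix A.10. ∎

Both the exponent and the geometry therefore change at $s=1$.

## 7 Summary and Open Problems

We showed that one water level controls CL with more classes than dimensions. It determines the price of dimension up to constants whenever the largest class probability is small. For separated sequences it also determines the exact asymptotic price and, in a weighted mean-square sense, the geometry.

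Three questions remain open. (a) For large sequences that are not separated, including Zipf classes with $s>1$, we only bracket the constant. (b) The threshold $\epsilon_0$ is not optimized, and our constants deteriorate as the temperature falls. Temperatures that vanish with $d$ are not covered. (c) We do not show that training reaches a near-optimal representation.

## Appendix A: Proofs and supporting results

We use two elementary facts about $h$. First, $h(t)/t^2=\int_0^1(1-s)h''(st)\,ds$ is Lipschitz on $[-2,2]$ and lies in $[1/(2b),b/2]$. Second, $|h'(t)|\le b|t|$, so matrices with entries in $[-2,2]$ satisfy
$$|\mathcal H(F)-\mathcal H(F')|\le b\,(\|F\|_\lambda+\|F'\|_\lambda)\,\|F-F'\|_\lambda.\tag{2}$$
Matrices indexed by $\mathcal T$ are extended by zero.

### A.1 Proof of Theorem 1

Put $z_i:=(1-\lambda_i/\nu)_+$. Then $\sum_iz_i=C-d-1$ and $W=\nu^2\sum_iz_i(1-z_i)=\nu\sum_i\lambda_iz_i$.

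*Lower bound.* By Definition 1, the second derivative of $S$ along $E$ is at least $\|E\|_\lambda^2/b$. The first derivative at $A^*$ is nonnegative by optimality. Hence
$$S(A)-S(A^*)\ge\|E\|_\lambda^2/(2b).\tag{3}$$

Let $Q$ be the orthogonal projection onto $\{x:M\Lambda^{1/2}x=0,\ \mathbf 1^\top\Lambda^{1/2}x=0\}$. Let $q_i:=Q_{ii}$, and let $Q_0$ be the off-diagonal part of $Q$. Then $\sum_iq_i\ge C-d-1$ and $\|Q_0\|_F^2=\sum_iq_i(1-q_i)$.

The matrix $\tilde E:=\Lambda^{1/2}E\Lambda^{1/2}$ has zero diagonal, so
$$\langle\tilde E,Q_0\rangle=\langle\tilde E,Q\rangle=-\operatorname{tr}(Q\Lambda^{1/2}A^*\Lambda^{1/2})\le-\theta\sum_i\lambda_iq_i.$$
Expand $\|\tilde E+\theta\nu Q_0\|_F^2\ge0$, and use $q^2-2(1-\lambda_i/\nu)q\ge-z_i^2$ for $q\ge0$. This gives
$$\|E\|_\lambda^2\ge\theta^2\nu^2\sum_i\big[q_i+q_i^2-2(1-\lambda_i/\nu)q_i\big]\ge\theta^2\nu^2\sum_i(z_i-z_i^2)=\theta^2W.\tag{4}$$
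The lower bound follows from (3) and (4).

*Upper bound.* We first form $d+1$ groups. Put classes $1,\dots,d+1$ in separate groups. Add each remaining class, independently and uniformly, to one of the $r$ groups started by a tail class. The expected sum of $\lambda_i\lambda_j$ over unordered pairs that share a group is at most
$$\frac Tr\sum_{j>d+1}\lambda_j\le\nu\sum_i\lambda_iz_i=W.$$
The inequality holds because the $z_i$ lie in $[0,1]$ and sum to $C-d-1$. So some grouping satisfies
$$\sum_{\text{groups }G}\ \sum_{i<j\in G}\lambda_i\lambda_j\le W.\tag{5}$$

Next we merge each group by mean-preserving steps, as in dependent rounding. For a probability vector $w$, let $\mathcal G(w)$ be the risk of the fixed matrix $A^*$ when the labels have law $w$. This is a polynomial in $w$. Its second derivative along $e_i-e_j$ has $2k$ anchor–negative terms, each at most $4b/k$ in absolute value, and $k(k-1)$ negative–negative terms, each at most $4b/k^2$. So the second derivative is at most $12b$.

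Let $\zeta=w_j$ with probability $w_i/(w_i+w_j)$, and $\zeta=-w_i$ otherwise. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=w_iw_j$, so
$$\mathbb E\,\mathcal G\big(w+\zeta(e_i-e_j)\big)\le\mathcal G(w)+6b\,w_iw_j.$$
Thus two clusters of classes can be moved onto one of their two vectors at a cost of at most $6b$ times the product of their masses. Start from $w=\lambda$ and merge within each group. By (5), we obtain a representation with one vector per group and risk at most $S(A^*)+6bW$.

Finally, minimize the risk over the Gram matrix of the $d+1$ group vectors. As in Nguyen et al. (2026), the minimizer is singular, since otherwise all its off-diagonal entries could be lowered. It is therefore realized in $\mathbb R^d$. ∎

### A.2 Proof of Lemma 1

Write $\epsilon:=\lambda_1$, $\alpha_1:=k\,\partial_{11}\varphi(0)$ and $\alpha_2:=k(k-1)\,\partial_{12}\varphi(0)$, with $\alpha_2:=0$ if $k=1$. We construct a matrix with the stated properties and then show that it is $A^*$.

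*Step 1: a fixed point.* For a symmetric matrix $X$, let $\hat A$ be $X$ with its diagonal replaced by ones. Put
$$g_i(t):=k\,\mathbb E\,\partial_1\varphi(t,\hat A_{iy_2},\dots,\hat A_{iy_k}).$$
Then $1/b\le g_i'\le b$ and $|g_i''|\le b$. We seek $(X,u)$ such that, for all $i$ and $j$, including $i=j$,
$$g_i(X_{ij})+g_j(X_{ij})-2\alpha_0(1+u_i)(1+u_j)=0,\qquad \sum_l\lambda_l(1+u_l)\hat A_{il}=0.\tag{6}$$

Let $\Phi(X,u)$ collect the left sides, and use the maximum norm on entries. Then $\|\Phi(0)\|\le K\epsilon$. With $\bar X_i:=\sum_l\lambda_lX_{il}$, define the linear map
$$\mathcal L(X,u):=\big(2\alpha_1X_{ij}+\alpha_2(\bar X_i+\bar X_j)-2\alpha_0(u_i+u_j),\ \ \bar X_i\big).$$
The bounds on third derivatives give
$$\begin{aligned}k\,\partial_{11}\varphi(x)&=h''(x_1)+O\Big(\frac1k\sum_{l\ge2}|x_l|\Big),\\ k(k-1)\,\partial_{12}\varphi(x)&=\alpha_2+O\Big(|x_1|+|x_2|+\frac1k\sum_{l\ge3}|x_l|\Big).\end{aligned}\tag{7}$$
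On the ball of radius $\varrho\le1$ we have $\mathbb E|\hat A_{iy_l}|\le\varrho+\epsilon$. Hence $\|D\Phi-\mathcal L\|\le K(\varrho+\epsilon)$ on this ball.

Suppose $\|\mathcal L(X,u)\|\le1$. Then $|\bar X_i|\le1$. Averaging the first component with weights $\lambda$ over both indices bounds $\sum_i\lambda_iu_i$ by $K$. Averaging over $j$ alone then gives $|u_i|\le K$, and so $|X_{ij}|\le K$. Thus $\mathcal L$ is invertible and $\|\mathcal L^{-1}\|\le K$.

For small $\epsilon_0$, the map $\mathrm{id}-\mathcal L^{-1}\Phi$ is therefore a contraction of a ball of radius $K\epsilon$ into itself. Its fixed point solves (6) and has entries $O(\epsilon)$.

*Step 2: first differences.* Fix $i$. Let $z_j:=X_{ij}-X_{Cj}$, $\bar z:=\sum_j\lambda_jz_j$, $\zeta:=u_i-u_C$ and $\sigma:=\max_j|z_j|+|\zeta|$. We have $\hat A_{iy}-\hat A_{Cy}=z_y$ except on an event of probability at most $2\lambda_i$. Subtracting the equations (6) for row $C$ from those for row $i$, and using (7), gives
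$$2\alpha_1z_j+\alpha_2\bar z-2\alpha_0\zeta=O(\lambda_i+\epsilon\sigma),\qquad \bar z=O(\lambda_i+\epsilon\sigma).$$
Averaging over $j$ bounds $\zeta$, and then each $z_j$, by $K(\lambda_i+\epsilon\sigma)$. For small $\epsilon_0$ this yields $\sigma\le K\lambda_i$. Consequently $\mathbb E|\hat A_{iy}-\hat A_{Cy}|\le K\lambda_i$, and $f_i:=g_i-g_C$ satisfies $|f_i'|\le K\lambda_i$.

*Step 3: mixed differences.* Add the first equation of (6) at $(i,j)$ and $(C,C)$, and subtract it at $(i,C)$ and $(C,j)$:
$$\begin{aligned}&2\big[g_C(X_{ij})-g_C(X_{iC})-g_C(X_{Cj})+g_C(X_{CC})\big]\\&\quad=2\alpha_0(u_i-u_C)(u_j-u_C)-\big[f_i(X_{ij})-f_i(X_{iC})\big]-\big[f_j(X_{ij})-f_j(X_{Cj})\big].\end{aligned}$$
By Step 2, the right side is $O(\lambda_i\lambda_j)$. Since $|g_C''|\le b$, the left side is also $O(\lambda_i\lambda_j)$ when $X_{ij}$ is replaced by $X_{iC}+X_{Cj}-X_{CC}$. As $g_C'\ge1/b$, these two arguments differ by $O(\lambda_i\lambda_j)$. This gives (i) for $\hat A$, with $a_i:=X_{iC}-X_{CC}/2$.

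*Step 4: optimality.* If $\mathbf 1^\top x=0$, then (i) gives
$$x^\top\hat Ax=\sum_i(1-2a_i)x_i^2+\sum_{i\ne j}R_{ij}x_ix_j\ge(1-K\epsilon)|x|^2.$$
Also $\hat Av=0$ by (6), and $\mathbf 1^\top v>0$. Hence $\hat A$ is PSD.

By (6), the derivative of $S$ at $\hat A$ along $F$ is $\sum_{i\ne j}\lambda_i\lambda_jg_i(X_{ij})F_{ij}=\alpha_0v^\top Fv$. For $F=A-\hat A$ with $A$ feasible, this equals $\alpha_0v^\top Av\ge0$. By convexity, $\hat A=A^*$. ∎

### A.3 Proof of Lemma 2

By Lemma 1(ii), the first-order term of $S(A)-S(A^*)$ is $\alpha_0v^\top Ev=\alpha_0|Mv|^2$. It remains to estimate the Taylor remainder.

Let $\Sigma:=M\Lambda M^\top$ and $\sigma_i^2:=\sum_j\lambda_jE_{ij}^2$. The off-diagonal entries of $A^*$ are $O(\lambda_1)$, so
$$\|\Sigma\|_{\rm op}\le\|\Sigma\|_F=\|A\|_\lambda\le K\eta^2,\qquad \sigma_i^2\le2\mu_i^\top\Sigma\mu_i+K\lambda_1^2\le K\eta^2 .$$

Condition on $y=i$. Put $Y_l:=E_{iy_l}$ and $Z_l:=A^*_{iy_l}+sY_l$. The conditional remainder is
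$$\int_0^1(1-s)\,\mathbb E\big[k\,\partial_{11}\varphi(Z)\,Y_1^2+k(k-1)\,\partial_{12}\varphi(Z)\,Y_1Y_2\big]\,ds.$$
The pairs $(Y_l,Z_l)$ are independent, and $\mathbb E|Z_l|\le K\eta$. If $Y_l\ne0$, then $y_l\ne i$, so $Z_l=sY_l+O(\lambda_1)$. By (7) and $\mathbb E[Y_1^2|Y_2|]\le\sigma_i^3$, the remainder equals
$$\sum_j\lambda_jh(E_{ij})+\frac{\alpha_2}2(\mathbb EY_1)^2+O(\eta\sigma_i^2).$$
Finally, $\mathbb EY_1=(Ev)_i+O(\lambda_1\sigma_i)$ and $(Ev)_i=\mu_i^\top Mv$, while
$$\sum_i\lambda_i(\mu_i^\top Mv)^2\le\|\Sigma\|_{\rm op}|Mv|^2\le K\eta^2|Mv|^2.$$
Averaging over $i$ proves the lemma. ∎

### A.4 Proof of Theorem 3

Assume that $\mathcal I$ is nonempty, since otherwise $V=\{0\}$ works. By (3) and Theorem 1, $\|E\|_\lambda^2\le KW\le Kr\nu^2$.

For a set $J$ of classes, let $U_J$ have columns $\sqrt{\lambda_j}(e_j-\bar e_J)$ for $j\in J$, where $\bar e_J$ is the $\lambda$-weighted average of these $e_j$. On the coordinates in $J$, the matrix $U_J$ equals $\Lambda^{1/2}$ times an orthogonal projection of corank one. Hence $\|U_J^\top EU_{J'}\|_F\le\|E\|_\lambda$. Put $\Gamma_J:=MU_JU_J^\top M^\top$, so that $\Gamma_{\mathcal T}=\Gamma$.

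The columns of $U_{\mathcal I}$ are orthogonal to $\mathbf 1$, and $\theta\ge\frac12$. So $U_{\mathcal I}^\top A^*U_{\mathcal I}$ has $|\mathcal I|-1$ eigenvalues that are at least $L\nu/2$. By the Hoffman–Wielandt inequality, $U_{\mathcal I}^\top AU_{\mathcal I}$ has at least $|\mathcal I|-1-16\|E\|_\lambda^2/(L\nu)^2$ eigenvalues that are at least $L\nu/4$. The matrix $\Gamma_{\mathcal I}$ has the same nonzero eigenvalues. Let $V$ be the span of its corresponding eigenvectors.

In $U_{\mathcal I}^\top A^*U_{\mathcal T}$, the terms $a_i+a_j$ cancel. Therefore
$$\frac{L\nu}4\operatorname{tr}(P_V\Gamma)\le\operatorname{tr}(\Gamma_{\mathcal I}\Gamma)=\|U_{\mathcal I}^\top AU_{\mathcal T}\|_F^2\le2\|E\|_\lambda^2+2\sum_{i\in\mathcal I,\,j\in\mathcal T}\lambda_i\lambda_jR_{ij}^2\le Kr\nu^2 .$$
Since $r\nu=T$, this is the claim. ∎

### A.5 Replacing the tail by a frame

**Lemma 3.** Along a large sequence, let $\xi_j\in\mathbb R^{r-1}$, $j\in\mathcal T$, be random unit vectors. Put
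$$J:=\sum_{i\ne j}\lambda_i\lambda_jh(\langle\xi_i,\xi_j\rangle),\qquad N:=\Big|\sum_j\lambda_j\xi_j\Big|^2 .$$
If $\mathbb E(J+N)/W$ is bounded, then $\Delta_d\le\mathbb EJ+K\,\mathbb EN+o(W)$.

*Proof.* By choosing an outcome where $J+KN$ is at most its mean, we may assume that the $\xi_j$ are deterministic. Then $\sum_{i\ne j}\lambda_i\lambda_j\langle\xi_i,\xi_j\rangle^2\le2bJ$, and $J/W$ is bounded.

Let $\bar\mu^*$ be the $v$-weighted average of the tail columns of $M^*$, and put $x_j:=\mu_j^*-\bar\mu^*$. On the tail, the off-diagonal entries of $A^*$ are $2a_C+O(\nu)$, and the averaging weights are $O(1/r)$. Since $\nu\le1/r$,
$$\langle x_i,x_j\rangle=(1-2a_C)\,1(i=j)+O(1/r).\tag{8}$$
In particular, $\|\sum_j\lambda_jx_jx_j^\top\|_{\rm op}\le K\nu+KT/r\le K\nu$.

Let $H$ be the span of the head columns of $M^*$, and put $w_j:=\mu_j^*-P_H\mu_j^*$. Because $M^*v=0$, we have $\bar\mu^*\in H$, and so $w_j=x_j-P_Hx_j$.

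The differences of head vectors span a subspace $H_0\subseteq H$ of codimension at most one. A unit vector of $H_0$ equals $M^*c$, where $c$ is supported on the head, $\mathbf 1^\top c=0$ and $|c|^2\le2$. In $\langle x_j,M^*c\rangle$ the terms $a_i+a_j$ cancel, which leaves $O(\nu)$. Thus $|P_{H_0}x_j|\le K\nu$. The operator norm bound handles the remaining direction, so
$$\sum_j\lambda_j|P_Hx_j|^2\le K\nu.\tag{9}$$
Now $\langle w_i,w_j\rangle=\langle x_i,x_j\rangle-\langle P_Hx_i,P_Hx_j\rangle$. By (8) and (9),
$$\sum_{i\ne j}\lambda_i\lambda_j\langle w_i,w_j\rangle^2\le K\nu^2=o(W).$$

Keep the head vectors, and set $\mu_j:=P_H\mu_j^*\oplus|w_j|\xi_j$ for $j\in\mathcal T$. These are unit vectors in dimension at most $m+r-1=d$. The matrix $E$ vanishes except on distinct tail pairs, where
$$E_{ij}=|w_i||w_j|\langle\xi_i,\xi_j\rangle-\langle w_i,w_j\rangle .$$
So $\|E\|_\lambda^2/W$ is bounded. Since $h(st)\le h(t)$ for $s\in[0,1]$, inequality (2) gives $\mathcal H(E)\le J+o(W)$.

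Finally, $Mv=\sum_j\lambda_j(1+u_j)|w_j|\xi_j$. By (8), (9) and Lemma 1,
$$(1+u_j)|w_j|=(1+u_C)\sqrt{1-2a_C}+\delta_j,\qquad \sum_j\lambda_j\delta_j^2\le K\nu.$$
The matrix $\sum_j\lambda_j\xi_j\xi_j^\top$ has operator norm at most $\nu+\sqrt{2bJ}$. Hence
$$|Mv|^2\le KN+K\nu\big(\nu+\sqrt{2bJ}\big)=KN+o(W).$$
Lemma 2 completes the proof. ∎

### A.6 Proof of Theorem 2(a)

*Lower bound.* Let $M$ be near-optimal. By (3) and Theorem 1, $\|E\|_\lambda^2=O(W)$, which tends to zero. Lemma 2 then gives
$$\Delta_d=(1+o(1))\big(\alpha_0|Mv|^2+\mathcal H(E)\big).\tag{10}$$
Since $|E_{ij}|\le1+K\lambda_1$, we have $\mathcal H(E)\ge(\underline\kappa-o(1))\|E\|_\lambda^2$. Now apply (4), with $\theta\ge1-o(1)$.

*Upper bound.* Put $c_j:=\lambda_j/\nu<1$ for $j\in\mathcal T$, and $D:=W/\nu^2=\sum_jc_j(1-c_j)\to\infty$. Fix a small $\tau>0$ such that $1/2$ is an integer power of $1+\tau$.

Sort the tail into bins $(1+\tau)^{-l-1}\le c_j<(1+\tau)^{-l}$ for $l=0,1,\dots$, stopping once the remaining classes all have $c_j<\tau$. These remaining classes form the *light* bin. The number of bins is bounded in terms of $\tau$. For a bin $\mathcal B$, write $r_{\mathcal B}:=\sum_{\mathcal B}c_j$ and $D_{\mathcal B}:=\sum_{\mathcal B}c_j(1-c_j)$.

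Set aside at most one class per bin to make its size even. Then set aside every bin with $r_{\mathcal B}<10$. Place all these classes on one reserved direction. They contribute $O_\tau(\nu^2)$ to $J$ and $N$.

Give each remaining bin its own orthogonal subspace, of even dimension $2p\in(r_{\mathcal B}-4,r_{\mathcal B}-2]$. At least one bin remains because $r\to\infty$. So at most $r-1$ dimensions are used in total.

*The light bin.* Use iid uniform unit vectors. With sums over the bin,
$$\mathbb E\sum_{i\ne j}c_ic_j\langle\xi_i,\xi_j\rangle^2\le(1+K\tau)D_{\mathcal B}+K,\qquad \mathbb E\Big|\sum_jc_j\xi_j\Big|^2\le K\tau D_{\mathcal B}.\tag{11}$$
Indeed, the left sides are at most $r_{\mathcal B}^2/(2p)$ and $\sum_jc_j^2$, respectively. Also $\mathbb E\langle\xi_i,\xi_j\rangle^4\le K/p^2$ for $i\ne j$.

*The other bins.* Index a bin of size $n$ by $\mathbb Z_n$, and use the harmonic frame
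$$\xi_j:=p^{-1/2}\big(\cos(2\pi fj/n),\ \sin(2\pi fj/n)\big)_{f\in\mathcal F}.$$
Here $\mathcal F$ is a uniformly random set of $p$ integers with $0<f<n/2$. If the bin lies below $1/2$ and $h(-1)<\kappa_0$, we allow only odd $f$. Then $\xi_{j+n/2}=-\xi_j$, and we call these two classes *partners*. There are enough frequencies, because $2p<n-2$ always, and $2p<n/2-2$ for bins below $1/2$.

For every $\mathcal F$, we have $\sum_j\xi_j=0$ and $\sum_j\xi_j\xi_j^\top=\frac n{2p}I$. Let $\hat c:=\max_{\mathcal B}c_j$. The left sides of (11) are then at most
$$\frac{\hat c^2n(n-2p)}{2p}\qquad\text{and}\qquad\frac n{2p}\sum_j(\hat c-c_j)^2 .$$
Moreover,
$$\hat cn\le(1+\tau)r_{\mathcal B},\qquad \hat c(n-2p)\le(1+\tau)D_{\mathcal B}+4,\qquad (\hat c-c_j)^2\le\tau c_j\cdot\hat c(1-c_j).$$
Since $D_{\mathcal B}\le r_{\mathcal B}$, it follows that (11) holds for this bin too.

For distinct non-partners $i,j$, the sum of $\cos(2\pi f(i-j)/n)$ over all allowed $f$ is at most one in absolute value. So $|\mathbb E\langle\xi_i,\xi_j\rangle|\le1/p$. The mean of $p$ samples drawn without replacement from values in $[-1,1]$ deviates from its expectation by more than $t$ with probability at most $2e^{-pt^2/2}$ (Hoeffding, 1963). Hence $\mathbb E\langle\xi_i,\xi_j\rangle^4\le K/p^2$ again.

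*Summing.* Over all distinct non-partners, $\sum c_ic_j\,\mathbb E\langle\xi_i,\xi_j\rangle^4=O_\tau(1)$. We have $|h(t)-\kappa_0t^2|\le K|t|^3$. By Cauchy–Schwarz, replacing $h(t)$ by $\kappa_0t^2$ on these pairs changes $\mathbb EJ/\nu^2$ by $O_\tau(\sqrt D)$.

When partners are used, the ordered partner pairs have total weight
$$\sum c_ic_j=\sum_{c_j<1/2}c_j^2+O(\tau D)+O_\tau(1).$$
Together with (11), this gives
$$\frac{\mathbb EJ+K\,\mathbb EN}{\nu^2}\le\kappa_0D-\big(\kappa_0-h(-1)\big)_+\sum_{c_j<1/2}c_j^2+K\tau D+o(D).$$
Apply Lemma 3, and then let $\tau\to0$. ∎

### A.7 Proof of Theorem 2(b)

*Upper bound.* By the Arzelà–Ascoli theorem, it suffices to treat subsequences along which $h''$ converges uniformly. Replacing $h$ by its limit changes all pair energies, and $\kappa_*$, by a factor $1+o(1)$. So we may treat $h$ as fixed.

Fix $n$ and $\pi$, and rotate $\pi$ so that its mean lies on the first axis. Let $p:=\lfloor(r-1)/n\rfloor$, and let $s_1,\dots,s_p$ be the unit vertices of a centered regular simplex. Draw $x\sim\pi$ and an independent uniform index $l\le p$. Let $\xi$ be the sum of $x_1s_l$ and a copy of $(x_2,\dots,x_n)$ placed in the $l$-th of $p$ further orthogonal blocks. Then $\xi$ is a unit vector in $\mathbb R^{r-1}$ with mean zero.

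Two independent copies share their index with probability $1/p$. Otherwise their inner product is $O(1/p)$. For iid copies $\xi_j$, we obtain from (1) that
$$\mathbb EJ\le T^2\Big(\frac1p\iint h\,d\pi\,d\pi+\frac K{p^2}\Big)=\Big(n\iint h\,d\pi\,d\pi+o(1)\Big)W,$$
and $\mathbb EN=\sum_{\mathcal T}\lambda_j^2=o(W)$. Lemma 3 now gives $\Delta_d\le(\kappa_*+o(1))W$.

*Lower bound.* Let $M$ be near-optimal, and let $E_{\mathcal T}$ be the tail block of $E$. We prove that
$$\mathcal H(E_{\mathcal T})\ge\mathcal H(B)-o(W),\qquad \mathcal H(B)\ge(\kappa_*-o(1))W.\tag{12}$$
By (10) and $h\ge0$, this suffices.

*Step 1: centering.* For $i,j\in\mathcal T$, put $F_{ij}:=A_{ij}-2a_C$. Off the diagonal, $F_{ij}-E_{ij}=O(\nu)$. The diagonal has weight $o(W)$ by (1). Hence $\|F-E_{\mathcal T}\|_\lambda^2=o(W)$ and $\|F\|_\lambda^2=O(W)$.

The matrix $B$ is the double centering of $F$. Double centering is an orthogonal projection for $\|\cdot\|_\lambda$, so $\|B\|_\lambda^2=O(W)$. Moreover,
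$$|\bar\mu|^2\le2|a_C|+\|F\|_\lambda/T=o(1).$$
Therefore $x_j:=\mu_j-\bar\mu$ has norm $1+o(1)$ uniformly in $j$, and $F_{ij}=B_{ij}+\ell_i+\ell_j$ with $\max_i|\ell_i|=o(1)$.

We have $h'(t)=2\kappa_0t+O(t^2)$ and $\sum_j\lambda_jB_{ij}=0$. So convexity gives
$$\mathcal H(F)\ge\mathcal H(B)+\sum_{i,j}\lambda_i\lambda_jh'(B_{ij})(\ell_i+\ell_j)\ge\mathcal H(B)-o(W).$$
With (2), this is the first part of (12).

*Step 2: confinement.* Let $L\to\infty$ so slowly that $|\mathcal I|=m-o(r)$ in Theorem 3. We obtain a subspace $V$ of the head span with $\dim V=m-o(r)$ and $\operatorname{tr}(P_V\Gamma)=o(r\nu)$.

Only $o(r)$ eigenvalues of $P_V\Gamma P_V$ exceed $\nu$. Remove the corresponding eigenvectors from $V$. Then
$$\dim V^\perp=(1+o(1))r,\qquad \operatorname{tr}(P_V\Gamma)=o(T),\qquad \|P_V\Gamma P_V\|_F^2\le\nu\cdot o(T)=o(W).\tag{13}$$

Let $B'$ be the Gram matrix of the vectors $x_j':=P_{V^\perp}x_j$. Then $\|B-B'\|_\lambda=\|P_V\Gamma P_V\|_F$, so $\mathcal H(B)=\mathcal H(B')+o(W)$ by (2).

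By (13) and Markov's inequality, $|x_j'|=1+o(1)$ uniformly on a set of tail classes of mass $(1-o(1))T$. Discarding the other classes can only lower $\mathcal H(B')$. Normalizing the remaining vectors changes each term by a factor $1+o(1)$. The definition of $\kappa_*$ now gives
$$\mathcal H(B')\ge(1-o(1))\,\frac{\kappa_*T^2}{\dim V^\perp}=(\kappa_*-o(1))W.\qquad∎$$

### A.8 The InfoNCE pair potential and proof of Corollary 1

We use polynomial minorants, as in Cohn and Kumar (2007) and, for measures, Bilyk et al. (2022).

For InfoNCE, put $z(t):=e^t/(ke+k-1)$ and $q:=z/(1+z)^2$. Up to an affine function, $h=k\log(1+z)$. Hence
$$h''=kq,\qquad h'''=h''\,\frac{1-z}{1+z},\qquad h^{(4)}=h''(1-6q),\qquad h^{(5)}=h'''(1-12q).$$
On $[-1,1]$ we have $z\le1$, and so $0\le h'''\le h''$.

**Lemma 4.** Let $\kappa:=\kappa_0$ if $k\ge2$, and $\kappa:=\frac12(h(1)+h(-1))$ if $k=1$. There are $\gamma\ge0$ and an absolute constant $c>0$ such that
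$$h(t)\ge\kappa t^2+\gamma t^3+c\,\rho(t)\qquad(|t|\le1).$$

*Proof.* *Case $k\ge2$.* Take $\gamma:=h'''(0)/6$. The Taylor remainder is
$$\frac{t^4}{24}\int_0^14(1-s)^3\,h^{(4)}(st)\,ds.$$
Here $z(t)\le e^t/(2e+1)$. This gives $1-6q\ge\frac16$ for $t\le\frac14$, $\ 1-6q\ge0$ for $t\le\frac12$, and $1-6q\ge-0.26$ for $t\le1$.

The weight $4(1-s)^3$ puts mass $\frac{175}{256}$ on $[0,\frac14]$ and mass $\frac1{16}$ on $[\frac12,1]$. So for $t\ge0$ the integral is at least $h''(0)\big(\frac{175}{1536}-\frac{0.26e}{16}\big)$. For $t\le0$ it is at least $h''(0)/(6e)$. Both bounds exceed $0.06\,h''(0)$, and $h''(0)>0.2$.

*Case $k=1$.* Take $\gamma:=\frac12(h(1)-h(-1))$. Then $\kappa t^2+\gamma t^3$ is the Hermite interpolant of $h$ at $-1,0,0,1$. In terms of divided differences,
$$h(t)-\kappa t^2-\gamma t^3=-t^2(1-t^2)\,h[-1,0,0,1,t].$$
On $[-1,1]$ we have $q>0.1$, so $h^{(5)}\le0$ and the divided difference is nonincreasing in $t$. Its value at $t=-1$ is $-\frac12\big(h'(-1)+2\kappa-3\gamma\big)$.

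To six decimals, $h'(-1)=-0.149738$, $\kappa=0.096776$ and $\gamma=0.014168$. The divided difference is therefore below $-0.0006$ on $[-1,1]$. ∎

*Proof of Corollary 1.* The formula for $\kappa_0$ is $kq(0)/2$. Since $h''$ is nondecreasing on $[-1,1]$, so is $h(t)/t^2$. Hence
$$\underline\kappa=h(-1)\ge h''(0)\int_0^1(1-s)e^{-s}\,ds=2\kappa_0/e.$$
Every $\pi$ on $\mathbb S^{n-1}$ satisfies
$$\iint\langle x,x'\rangle^2\,d\pi\,d\pi=\Big\|\int xx^\top d\pi\Big\|_F^2\ge\frac1n,\qquad \iint\langle x,x'\rangle^3\,d\pi\,d\pi=\Big|\int x^{\otimes3}d\pi\Big|^2\ge0 .\tag{14}$$
So Lemma 4 gives $\kappa_*\ge\kappa$. The uniform measure gives the reverse inequality, with $n\to\infty$ if $k\ge2$ and with $n=1$ if $k=1$. ∎

### A.9 Proofs of Theorem 4 and Corollary 2

*Theorem 4(a).* By (10) and Theorem 2(b), $\mathcal H(E)\le(\kappa_*+o(1))W$. By (12), the tail block alone contributes $(\kappa_*-o(1))W$. The other entries therefore contribute $o(W)$, and $h(t)\ge t^2/(2b)$ gives the claim.

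*Theorem 4(b).* The same comparison gives $\mathcal H(B)\le(\kappa_*+o(1))W$. Apply Lemma 4 to the entries of $B/\max_jB_{jj}$, where $\max_jB_{jj}\to1$. The cubic terms have a nonnegative sum because $B$ is PSD. Since $\|B\|_\lambda=\|\Gamma\|_F$, we get
$$\kappa_*\|\Gamma\|_F^2+c\sum_{i,j}\lambda_i\lambda_j\rho(B_{ij})\le(\kappa_*+o(1))W.$$
On the other hand, (1), (13) and $\operatorname{tr}\Gamma\sim T$ give
$$\|\Gamma-\nu P_{V^\perp}\|_F^2=\|\Gamma\|_F^2-(1+o(1))W.$$
So both this squared norm and the sum involving $\rho$ are $o(W)$.

The range of $\Pi$ lies in $V^\perp$ and has dimension at least $d-m=r-1$. Hence $\|\nu P_{V^\perp}-\nu\Pi\|_F^2=o(W)$ and $\|\nu\Pi\|_F^2\sim W$, which proves (b).

*Theorem 4(c).* On $[-1,0]$ we have $h'''\ge\frac{e-1}{e+1}h''$. So $\kappa_0-h(-1)\ge c_1$ for an absolute constant $c_1>0$. By (10) and Theorem 2(a),
$$\mathcal H(E)\le(\kappa_0-c_1\delta+o(1))W.$$
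The function $h(t)/t^2$ is Lipschitz, and it is nondecreasing on $[-1,1]$. So for fixed $\tau\in(0,1)$,
$$\mathcal H(E)\ge(\kappa_0-K\tau-o(1))\|E\|_\lambda^2-K\sum_{E_{ij}<-\tau}\lambda_i\lambda_j .$$
By (4), $\|E\|_\lambda^2\ge(1-o(1))W$. Take $\tau$ to be a small multiple of $\delta$. The last sum is then eventually at least $\delta W/K$. Since $A_{ij}=E_{ij}+o(1)$ uniformly for $i\ne j$, the claim follows. ∎

*Corollary 2.* For $k=1$ we have the identity
$$S(A)=\varphi(0)+\varphi'(0)\Big|\sum_i\lambda_i\mu_i\Big|^2+\mathcal H(A).$$
Lemma 4 and (14) give the lower bound. Equality forces zero mean, $M\Lambda M^\top=I/d$, and $A_{ij}\in\{0,\pm1\}$ for all $i,j$. These conditions describe exactly the equally weighted cross-polytope, which does attain the bound.

So the minimum equals the stated value if, and only if, the $\lambda_i$ can be split into $2d$ groups of equal sum. This contains 3-PARTITION, which is strongly NP-complete (Garey and Johnson, 1979). An odd number of groups is made even by adding one item that fills a group by itself. ∎

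### A.10 Proof of Corollary 3

In this proof, constants may depend on $s$, on $L$, and on a fixed $i_0$. Let $Z:=\sum_{i\le C}(i+i_0)^{-s}$, and define $x$ by $\nu=x^{-s}/Z$. Then $\lambda_i/\nu=(x/(i+i_0))^s$.

*Case $s<1$.* Any $O(d)$ classes have total mass $o(1)$. So $T\to1$ and $1/\nu=O(d)$. For fixed $L$, there are at most $L/\nu=O(d)$ classes with $\lambda_i\ge\nu/L$. Their mass is thus $o(1)$, so in fact there are only $o(d)$ of them. Hence $m=o(d)$, $r\sim d$, and the sequence is separated with $W\sim1/d$. Theorem 2(b) applies.

*Case $s=1$.* Here $Z\sim\log C$, $r=xZT$, and
$$ZT=\log\frac C{m+1}+O(1)\ge\log\frac Cd-O(1)\to\infty.$$
So $x=o(d)$. At most $Lx$ classes have $\lambda_i\ge\nu/L$. Hence $m=o(d)$, $r\sim d$, and the sequence is separated.

From $m+1+i_0>x$ we get $d/(m+1)=O(ZT)$. Therefore $ZT=\log(C/d)+O(\log ZT)$, which gives $T\sim\log(C/d)/\log C$. Theorem 2(b) applies with $W\sim T^2/d$.

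*Case $s>1$.* We allow any $i_0=o(d)$. Since $x<d+1+i_0$ and $d+1\le xs/(s-1)$, we have $x\asymp d$. Riemann sums give
$$d\sim\frac{xs}{s-1},\qquad m\sim x,\qquad \frac W{\nu^2}\sim x\int_1^\infty(t^{-s}-t^{-2s})\,dt,\qquad \sum_{\lambda_j<\nu/2}\frac{\lambda_j^2}{\nu^2}\sim x\int_{2^{1/s}}^\infty t^{-2s}\,dt.$$
Also $\lambda_1\le(1+o(1))(s-1)/(1+i_0)$.

For fixed $i_0$ we have $Z\asymp1$, so $W\asymp d^{1-2s}$, and Theorem 1 and Lemma 1 apply. If $i_0\to\infty$, then $\lambda_1\to0$, and the displayed estimates verify the hypotheses of Theorem 4(c). ∎

### A.11 Extension to the SCL setting

In SCL, given $y=i$, each negative label equals $j\ne i$ with probability $\lambda_j/(1-\lambda_i)$. Assume $\lambda_1\le\epsilon_0$, after decreasing $\epsilon_0$ if necessary. Then all results except Corollary 2 hold, with $6b$ replaced by $K$ in Theorem 1. Appendices A.4–A.10 use the sampling law only through (3), Theorem 1 and Lemmas 1 and 2, so it suffices to check these.

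*Lower bound in Theorem 1.* The weight of each off-diagonal pair increases, so (3) still holds. The proof of (4) is unchanged.

*Lemma 1.* Define $g_i$ using the SCL negatives, and divide it by $1-\lambda_i$. The formula for the derivative of $S$ in Step 4 is then unchanged. The two laws of a negative label can be coupled to agree with probability $1-\lambda_i$. So $g_i$, $g_i'$ and the derivative of $g_i$ in $X$ change by $O(\lambda_i)$. The estimates in Appendix A.2 already allow such errors.

*Lemma 2.* Since $E_{ii}=0$, the moments of $Y_1$ and the mean of $h(Y_1)$ change by a factor $1+O(\lambda_1)$. This is absorbed in the error term.

*Upper bound in Theorem 1.* Use the grouping (5), and let $\lambda_G$ be the mass of a group $G$. Independently in each group, choose a representative $l$ with probability proportional to $v_l$, and give the whole group the vector $\mu_l^*$. Then $\mathbb E[Mv]=M^*v=0$, and
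$$\mathbb E|Mv|^2=\sum_G\sum_{i<j\in G}v_iv_j|\mu_i^*-\mu_j^*|^2\le KW.$$

For $i\in G$, let $\delta_i:=0$ if $i$ is the representative, and $\delta_i:=\lambda_G$ otherwise. Then $\mathbb E\delta_i^2\le K(\lambda_G-\lambda_i)$. For $i,j$ in different groups, Lemma 1(i) gives $|E_{ij}|\le K(\delta_i+\delta_j)$. Within a group, $|E_{ij}|\le2$. By (5), $\mathbb E\|E\|_\lambda^2\le KW$.

Lemma 2 now shows that some outcome has risk at most $S(A^*)+KW$. The last step of Appendix A.1 brings it into $\mathbb R^d$. ∎
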